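\documentclass[smallextended,runningheads]{svjour3}
\smartqed

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\tx}{\widetilde x}
\newcommand{\ty}{\widetilde y}
\newcommand{\tg}{\widetilde\gamma}
\def\rank{\mathop{\rm rank}\nolimits}

\def\makeheadbox{}
\journalname{}

\begin{document}

\titlerunning{Conditioning of randomized methods for singular pencils}
\title{A short proof of the distribution of eigenvalue condition numbers in
randomized methods for singular matrix pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
A singular matrix pencil can be made regular by a random modification, projection, or augmentation.
Kressner and Plestenjak showed that each of these operations multiplies the reciprocal condition
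number of a simple eigenvalue by two independent factors whose squares are beta distributed, and they
bounded the probability that the product is small. Their proof builds on the classification of all
eigenvalues of the three transformed pencils. We give a short, self-contained proof that only looks at
the left and right null spaces at the eigenvalue in question. The new eigenvectors span random lines in
these spaces, and symmetry determines their distribution. That the transformed pencils are regular and
the eigenvalue remains simple is then a consequence of this distribution. The proof covers real and
complex random matrices and gives slightly sharper tail bounds.

\keywords{Singular pencil \and Eigenvalue condition number \and Randomized numerical method \and
Unitary invariance}
\subclass{65F15 \and 15A22 \and 15B52 \and 68W20}
\end{abstract}

\section{Introduction}

This note is concerned with the effect of three randomized methods on the conditioning of an eigenvalue
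of a singular $n\times n$ pencil $A-\lambda B$. Throughout, the \emph{normal rank}
\[
  \max_{\zeta\in\CC}\rank(A-\zeta B)
\]
equals $n-k$ with $k\ge1$, and the finite \emph{eigenvalues} are the points $\lambda_0\in\CC$ at which
the rank drops below $n-k$.

Hochstenbach, Mehl, and Plestenjak~\cite{HMP19,HMP23} use two random $n\times k$ matrices $U,V$ to turn
$A-\lambda B$ into a regular pencil. They either add a term of rank $k$, project to size $n-k$, or
augment to size $n+k$. This is only useful if the eigenvalues do not become much more sensitive. The
sensitivity of a simple eigenvalue $\lambda_0$ of the singular pencil to typical perturbations is
governed by a number $1/\gamma(\lambda_0)$; see~\cite{LN}. Kressner and Plestenjak~\cite{KP} proved that
its condition number $1/\tg$ after any of the three transformations satisfies
\[
  \tg=|\alpha||\beta|\,\gamma(\lambda_0),\qquad
  |\alpha|^2,|\beta|^2\sim{\rm Beta}(\phi/2,\phi k/2)\ \text{independent},
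\]
with $\phi=1$ in the real case and $\phi=2$ in the complex case. From this they derived bounds on the
left tail of $|\alpha||\beta|$.

The proof in~\cite{KP}, the only one we are aware of, first imports three results on the entire spectra
of the transformed pencils: \cite[Summary~4.7]{HMP19}, \cite[Theorem~4.2]{HMP23}, and
\cite[Proposition~5.1]{HMP23}. These provide regularity, simplicity of $\lambda_0$, and the form of the
eigenvectors. They require a genericity analysis of the spurious eigenvalues created by the singular
blocks, and they make up most of the complete argument. The distribution of $|\alpha|$ and $|\beta|$ is
then obtained from the Bartlett decomposition of a Gaussian matrix.

We proceed in the opposite order, which makes all four of these results unnecessary. The null vectors of
a transformed pencil at $\lambda_0$ can be found without knowing that the pencil is regular, and one
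implication, \eqref{eq:key} below, finds them for all three methods. Their distribution follows from
unitary invariance. In particular, $\alpha\beta\ne0$ almost surely. The derivative of the determinant at
$\lambda_0$ is a nonzero multiple of $\alpha\overline\beta$, so regularity and simplicity follow at once.
From the theory of singular pencils we use only the Kronecker canonical form, in terms of which the
result is formulated.

\paragraph{Related work}
The theorem and its factorization of $\tg$ are due to~\cite{KP}. Lemma~\ref{lem:rankone} is known,
see~\cite{DDM}, \cite[Section~3.1]{LN}, and~\cite{KP}, and is proved here for completeness. For matrix
polynomials, the proof of \cite[Theorem~3.2]{HMPpoly} produces eigenvectors by the same intersection of
subspaces that we use, but settles their multiplicity by counting all other eigenvalues. Meerbergen and
Wang~\cite{MW} relate projection and augmentation directly. Shao~\cite[Lemma~1]{Shao} verifies simplicity
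through null vectors for random compressions of regular problems. Two of our devices are standard
elsewhere. The implication~\eqref{eq:key} is familiar from bordered linear systems~\cite{Keller}, and
exchanging a random subspace for a random vector is familiar from proofs of the Johnson--Lindenstrauss
lemma~\cite{DG}. A recent overview of randomization for singular pencils is given in
\cite[Section~14.4]{EKN}.

\paragraph{Outline}
Section~\ref{sec:prelim} introduces $\gamma(\lambda_0)$. In Section~\ref{sec:methods} we recall the three
methods and compute their null vectors. The theorem is stated and proved in Section~\ref{sec:analysis}.

\section{Preliminaries}\label{sec:prelim}

Let $\FF=\RR$ and $\phi=1$, or $\FF=\CC$ and $\phi=2$. As in~\cite{KP}, we assume that
$A,B\in\FF^{n\times n}$ and that $\lambda_0\in\FF$ is a simple eigenvalue. We write
\[
  M=A-\lambda_0B,\qquad \cX=\ker M,\qquad \cY=\ker M^*,
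\]
and let $X$ and $Y$ be matrices over $\FF$ whose columns are orthonormal bases of the subspaces $\cX$ and
$\cY$ of $\CC^n$.

\subsection{Null spaces and eigenvectors}

Simplicity of $\lambda_0$ means that the Kronecker canonical form~\cite{Gan} can be arranged as
\begin{equation}\label{eq:kcf}
  P(A-\lambda B)Q={\rm diag}\big(\lambda_0-\lambda,\ R(\lambda),\ K_r(\lambda),\ K_\ell(\lambda)\big)
\end{equation}
with $P$, $Q$, and $R(\lambda_0)$ invertible. The pencil $K_r$ collects the right singular blocks. It has
$k$ more columns than rows and full row rank for every $\lambda$. The pencil $K_\ell$ collects the left
singular blocks. It has $k$ more rows than columns and full column rank for every $\lambda$. The
\emph{minimal reducing subspaces} ${\cal M}_{\rm RS}$ and ${\cal L}_{\rm RS}$ are spanned by the columns
of $Q$ belonging to $K_r$ and by the columns of $P^*$ belonging to $K_\ell$, respectively.

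\begin{lemma}\label{lem:rankone}
The spaces $\cX$ and $\cY$ have dimension $k+1$, and $\cX\cap{\cal M}_{\rm RS}$ and
$\cY\cap{\cal L}_{\rm RS}$ are hyperplanes in them. If $x\in\cX$ and $y\in\cY$ are unit normals to these
hyperplanes, then $y^*Bx\ne0$ and
\begin{equation}\label{eq:rankone}
  w^*Bz=(w^*y)\,(y^*Bx)\,(x^*z)\qquad\text{for all } z\in\cX,\ w\in\cY.
\end{equation}
\end{lemma}
\begin{proof}
In the block coordinates of~\eqref{eq:kcf}, the vectors $z\in\cX$ and $w\in\cY$ are given by
\[
  Q^{-1}z=(z_1,0,z_3,0),\qquad P^{-*}w=(w_1,0,0,w_4),
\]
where $z_1,w_1\in\CC$ are arbitrary and $z_3,w_4$ range over the $k$-dimensional kernels of
$K_r(\lambda_0)$ and $K_\ell(\lambda_0)^*$. The two intersections are the hyperplanes $z_1=0$ and
$w_1=0$. Hence the functionals $z_1$ and $w_1$ are nonzero multiples of $x^*z$ and $y^*w$. As $PBQ$ is
block diagonal, $w^*Bz=\overline w_1z_1=\sigma\,(w^*y)(x^*z)$ with a constant $\sigma\ne0$. Taking $z=x$
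and $w=y$ shows that $\sigma=y^*Bx$. \qed
\end{proof}

By~\eqref{eq:rankone}, $yx^*$ is a multiple of $YY^*BXX^*\in\FF^{n\times n}$, so we may and do choose
$x,y\in\FF^n$.

\subsection{Condition numbers}

With the eigenvectors $x,y$ from Lemma~\ref{lem:rankone}, one sets
\begin{equation}\label{eq:gamma}
  \gamma(\lambda_0)=|y^*Bx|\,(1+|\lambda_0|^2)^{-1/2}.
\end{equation}
For a regular pencil with unit eigenvectors $x,y$, the same expression is the reciprocal of the usual
absolute condition number. For a singular pencil, it controls the $\delta$-weak condition number
$\kappa_w(\lambda_0;\delta)$ of Lotz and Noferini. This is the $(1-\delta)$-quantile of the first-order
sensitivity of $\lambda_0$ to a perturbation of $(A,B)$ in a uniformly random direction in $\CC^{2n^2}$.
For $0<\delta\le k/(2n^2)$, the results of \cite[Theorem~5.1]{LN} and \cite[Theorem~3.1]{KS}, as combined
in~\cite{KP}, read
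\begin{equation}\label{eq:weak}
  1\le\sqrt{2\delta n^2}\,\gamma(\lambda_0)\,\kappa_w(\lambda_0;\delta)\le\sqrt k.
\end{equation}
These inequalities serve to interpret the theorem and play no role in its proof.

\section{The three randomized methods}\label{sec:methods}

Let $[U\ U_\perp]$ and $[V\ V_\perp]$ be unitary matrices with $U,V\in\FF^{n\times k}$. The modified,
projected, and augmented pencils of~\cite{HMP19,HMP23} are
\begin{align*}
  A_1-\lambda B_1&=A-\lambda B+UD(\lambda)V^*,\\
  A_2-\lambda B_2&=U_\perp^*(A-\lambda B)V_\perp,\\
  A_3-\lambda B_3&=\begin{bmatrix}A-\lambda B&UT(\lambda)\\ S(\lambda)V^*&0\end{bmatrix},
\end{align*}
where $D(\lambda)=\tau(D_A-\lambda D_B)$, $S(\lambda)=S_A-\lambda S_B$, and
$T(\lambda)=T_A-\lambda T_B$ are $k\times k$ pencils. Our only assumption on $D,S,T$ is that they are
invertible at $\lambda_0$, which holds for the generic diagonal pencils used in~\cite{KP}.

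The next lemma is deterministic and does not presuppose regularity.

\begin{lemma}\label{lem:kernel}
Suppose that the $(k+1)\times k$ matrices $X^*V$ and $Y^*U$ have rank $k$, so that $\cX\cap\ker V^*$ and
$\cY\cap\ker U^*$ are lines. Let $\tx,\ty\in\FF^n$ be unit vectors spanning these lines. Then the right
and left null spaces of $A_j-\lambda_0B_j$ are spanned by the unit vectors $x_j$ and $y_j$, where
\[
  x_1=\tx,\quad y_1=\ty,\qquad
  x_2=V_\perp^*\tx,\quad y_2=U_\perp^*\ty,\qquad
  x_3=\begin{bmatrix}\tx\\0\end{bmatrix},\quad y_3=\begin{bmatrix}\ty\\0\end{bmatrix}.
\]
Moreover, $y_j^*B_jx_j=\ty^*B\tx$ for $j=1,2,3$.
\end{lemma}
\begin{proof}
Since $Y^*M=0$ and $Y^*U$ is injective, multiplication by $Y^*$ shows that
\begin{equation}\label{eq:key}
  Mz+Ud=0\quad\Longrightarrow\quad d=0\ \text{ and }\ Mz=0.
\end{equation}
We apply this to each of the matrices $A_j-\lambda_0B_j$.
\begin{enumerate}
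\item The equation $Mz+UD(\lambda_0)V^*z=0$ is equivalent to $V^*z=0$ and $Mz=0$.
\item The equation $U_\perp^*MV_\perp v=0$ says that the vector $z=V_\perp v\in\ker V^*$ satisfies
$Mz\in{\rm range}(U)$, which is equivalent to $Mz=0$.
\item The equations $Mz+UT(\lambda_0)d=0$ and $S(\lambda_0)V^*z=0$ are equivalent to $d=0$, $Mz=0$, and
$V^*z=0$.
\end{enumerate}
In each case the condition on $z$ is $z\in\cX\cap\ker V^*$, which gives the right null spaces. The
conjugate transposes of the three matrices have the same form with $(M^*,V,U)$ in place of $(M,U,V)$,
which gives the left null spaces. The last claim follows from $V^*\tx=0$ and $U^*\ty=0$, which for $j=2$
yield $V_\perp x_2=\tx$ and $U_\perp y_2=\ty$. \qed
\end{proof}

\section{Probabilistic analysis}\label{sec:analysis}

We can now state the result of \cite[Section~4]{KP}, with the tail bounds in a slightly sharper form.
Let ${\rm B}$ denote the beta function and put
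\[
  c=k\quad\text{if }\FF=\CC,\qquad c=\frac{2}{{\rm B}(1/2,k/2)}\quad\text{if }\FF=\RR.
\]

\begin{theorem}\label{thm:main}
Let $A,B\in\FF^{n\times n}$, let $A-\lambda B$ have normal rank $n-k$ with $k\ge1$, and let
$\lambda_0\in\FF$ be a simple eigenvalue at which $D,S,T$ are invertible. Let $U,V$ be independent and
uniformly distributed over the matrices in $\FF^{n\times k}$ with orthonormal columns.
\begin{enumerate}
\item[a)] The hypothesis of Lemma~\ref{lem:kernel} holds almost surely. For $\alpha=x^*\tx$ and
$\beta=y^*\ty$, the variables $|\alpha|^2$ and $|\beta|^2$ are independent with distribution
${\rm Beta}(\phi/2,\phi k/2)$.
\item[b)] Almost surely, each pencil $A_j-\lambda B_j$, $j=1,2,3$, is regular and has $\lambda_0$ as a
simple eigenvalue, with eigenvectors $x_j,y_j$ and reciprocal condition number
\[
  \tg=|\alpha||\beta|\,\gamma(\lambda_0)\le\gamma(\lambda_0).
\]
\item[c)] If $\phi k\ge2$, $t>0$, and $r:=c^2t^\phi\le1$, then
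\begin{equation}\label{eq:tail}
  \PP(|\alpha||\beta|<t)\le r(1-\ln r).
\end{equation}
For both fields and every fixed $k\ge1$,
\begin{equation}\label{eq:asymp}
  \PP(|\alpha||\beta|<t)=\phi\,c^2\,t^\phi\ln(1/t)+{\cal O}(t^\phi),\qquad t\to0.
\end{equation}
\end{enumerate}
\end{theorem}

The three parts are proved in the following three subsections. A vector or matrix over $\FF$ is called
Gaussian if its real coordinates are independent standard normal variables. Its distribution is
invariant under multiplication by unitary matrices over $\FF$.

\subsection{Distribution of $|\alpha|$ and $|\beta|$}

We can realize $V$ as $G(G^*G)^{-1/2}$ with a Gaussian $n\times k$ matrix $G$. The matrix $X^*G$ is again
Gaussian, so $X^*V$ has rank $k$ almost surely.

The distribution of $|e^*\tx|$ is the same for all unit vectors $e\in\cX\cap\FF^n$. Indeed, choose a
unitary $H\in\FF^{n\times n}$ with $H\cX=\cX$ and $Hx=e$. Replacing $V$ by $HV$ preserves its
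distribution and replaces the line $\cX\cap\ker V^*$ by its image under $H$. Therefore $|e^*\tx|$ is
distributed like $|e^*H\tx|=|\alpha|$.

Consequently, we may take $e$ to be random, namely $e=Xg/\|g\|_2$ with a Gaussian vector $g\in\FF^{k+1}$
independent of $V$. Conditionally on $V$, the unit vector $X^*\tx$ is fixed, and by the invariance of $g$
we may replace it by the first coordinate vector. Thus
\[
  |\alpha|^2\ \sim\ \frac{|g^*X^*\tx|^2}{\|g\|_2^2}\ \sim\
  \frac{|g_1|^2}{|g_1|^2+(|g_2|^2+\dots+|g_{k+1}|^2)}.
\]
The two terms in the last denominator are independent chi-squared variables with $\phi$ and $\phi k$
degrees of freedom, so the quotient is ${\rm Beta}(\phi/2,\phi k/2)$. The same argument applies to $U$,
$Y$, and $\beta$. Finally, $|\alpha|$ is a function of $V$ and $|\beta|$ is a function of $U$, so they are
independent. This proves~a). \qed

\subsection{Regularity and the condition number}

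Lemmas~\ref{lem:rankone} and~\ref{lem:kernel} give
\begin{equation}\label{eq:factor}
  y_j^*B_jx_j=\ty^*B\tx=\alpha\overline\beta\;y^*Bx,
\end{equation}
and by~a) this number is almost surely nonzero. The square matrix $A_j-\lambda_0B_j$ has a
one-dimensional kernel, so its adjugate equals $\rho_jx_jy_j^*$ for some $\rho_j\ne0$. By Jacobi's
formula,
\[
  \frac{\rm d}{{\rm d}\lambda}\det(A_j-\lambda B_j)\Big|_{\lambda=\lambda_0}
  =-{\rm trace}\big(\rho_jx_jy_j^*B_j\big)=-\rho_j\,y_j^*B_jx_j\ne0.
\]
Hence the determinant is not identically zero and has a simple root at $\lambda_0$. Taking absolute
values in~\eqref{eq:factor} and dividing by $(1+|\lambda_0|^2)^{1/2}$ gives the formula for $\tg$. This
proves~b). \qed

\subsection{The left tail of $|\alpha||\beta|$}

Put $\xi=|\alpha|^\phi$, $\eta=|\beta|^\phi$, and $s=t^\phi$, so that the event in question is
$\xi\eta<s$. By~a), $\xi$ and $\eta$ are independent with density
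\[
  f(u)=c\,(1-u^{2/\phi})^{\phi k/2-1},\qquad 0<u<1.
\]
Let $F$ be their distribution function. Then $F(\xi)$ and $F(\eta)$ are independent and uniform on
$[0,1]$. If $\phi k\ge2$, we have $F(u)\le cu$, and \eqref{eq:tail} follows:
\[
  \PP(\xi\eta<s)\le\PP\big(F(\xi)F(\eta)<r\big)=\int_0^1\min\{1,r/u\}\,{\rm d}u=r(1-\ln r).
\]

For~\eqref{eq:asymp}, let $k\ge1$ be arbitrary and $s<1/4$. If $\xi\eta<s$ and one factor exceeds $1/2$,
then the other is below $2s$. This has probability at most $2F(2s)={\cal O}(s)$. On the remaining region
$\{(u,v)\in[0,1/2]^2:uv<s\}$, the joint density is $c^2+{\cal O}(u+v)$. The region has area
$s(1-\ln(4s))$, and the integral of $u+v$ over it is at most $2\int_0^{1/2}u\,(s/u)\,{\rm d}u=s$. Hence
$\PP(\xi\eta<s)=c^2s\ln(1/s)+{\cal O}(s)$. This proves~c) and completes the proof of
Theorem~\ref{thm:main}. \qed

\paragraph{Summary}
The estimates of \cite[Sections~4.3 and~4.4]{KP} can be read off from Theorem~\ref{thm:main}. For
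$\FF=\CC$ and $0<t\le1/k$, the bound~\eqref{eq:tail} becomes
\[
  \PP\big(\tg<t\,\gamma(\lambda_0)\big)\le k^2t^2\big(1-2\ln(kt)\big)\le k^2t^2(1-2\ln t).
\]
The last expression is the bound of~\cite{KP}. For $1/k<t\le1$ it exceeds one and holds trivially.
Outside this exceptional event we have $\tg\le\gamma(\lambda_0)\le\tg/t$, and \eqref{eq:weak} then gives
$1/\tg\le\sqrt{2\delta n^2}\,\kappa_w(\lambda_0;\delta)/t$.

For $\FF=\RR$, log-convexity of the gamma function yields
\[
  c^2=\frac4\pi\,\frac{\Gamma((k+1)/2)^2}{\Gamma(k/2)^2}
  \le\frac4\pi\,\frac{\Gamma(k/2+1)}{\Gamma(k/2)}=\frac{2k}{\pi}.
\]
Thus \eqref{eq:asymp} contains the upper bound $\frac{2k}{\pi}t\ln(1/t)+{\cal O}(t)$ of~\cite{KP}. This
includes the case $k=1$, in which the density $f$ is unbounded. It also improves the lower bound
$\sqrt{8(k-1)/\pi}\,t+{\cal O}(t^2)$ of~\cite{KP} by a logarithmic factor. For both fields, part~a) and
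the beta integral give the expected value
\[
  \mathbb E\big[|\alpha||\beta|\big]
  =\left(\frac{{\rm B}((\phi+1)/2,\phi k/2)}{{\rm B}(\phi/2,\phi k/2)}\right)^2.
\]

\section{Conclusions}

The theorem of Kressner and Plestenjak rests on two facts about the $(k+1)$-dimensional null spaces of
$A-\lambda_0B$. The form $w^*Bz$ has rank one on them, and each of the three methods selects from them
two independent, uniformly distributed lines. No information on the rest of the spectrum is needed. The
classification in~\cite{HMP19,HMP23} remains relevant for the separate task of recognizing spurious
eigenvalues. As in~\cite{KP}, the theorem does not cover real $U,V$ combined with a nonreal eigenvalue,
because real orthogonal matrices need not act transitively on the lines of $\cX$ in that case.

\end{document}
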